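# Minimum Number of Pieces for Linearizing the Separation of N Disks or Ellipses in ℝ²

Claude

*Autonomous unpublished manuscript*

## Abstract

This work considers the constraint that $N$ disks or ellipses in the plane do not overlap. Duguet et al. [2022] proved that $p=\Theta(\epsilon^{-1/2})$ pieces are necessary and sufficient to linearize one euclidean norm constraint with error $\epsilon$. Applied to every pair of disks, this linearization yields $p^{N(N-1)/2}$ polyhedra. We prove that, for disks of a fixed common radius, the minimum number of convex pieces is $N!\,\Theta(\epsilon^{-1/2})^{N-1}$, with absolute constants. This determines the minimum number of integer variables, in formulations of unrestricted size, up to an additive $O(N)$.

We then let the shapes vary in a bounded range, with $N$ fixed and $\epsilon\to0$. The exponent of $p$ becomes $\lfloor(3N-3)/2\rfloor$ for disks of variable radius. It lies between $2N-3$ and $2N-1$ for ellipses with generic, nearly equal, prescribed areas, and it is $5N/2-O(\sqrt N)$ for ellipses of free shape and size. For ellipses, the lower bounds concern a class of models that includes all disjunctions over separating directions.

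## 1 Introduction

Separation constraints are a source of non-convexity in packing problems and in the layout of satellite beams. A standard treatment chooses a separating direction for each pair of objects from a finite list. Camino et al. [2019] do so for circular beams with $p$ regularly spaced directions. Duguet et al. [2022] prove that the underlying regular polygon has the fewest sides for its error. They extend the method to ellipses, but require the shapes to come from a finite list.

This optimality result concerns one constraint. The $N(N-1)/2$ separation constraints of a layout share their variables, so it leaves open how many pieces the whole system needs, and what variable shapes cost.

Some upper bounds are known. The linearized constraints define a hyperplane arrangement in $\mathbb R^{2N-2}$, and counting its cells gives $O(Np)^{2N-2}$ pieces; see de Berg et al. [2026] for this argument with four directions. For axis-parallel rectangles, Silvanus and Vygen [2017] show that $N!\,2^{\Theta(N)}$ assignments of directions are necessary and sufficient. No approximation error arises in their setting.

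Lower bounds on pieces and on integer variables can be obtained from points with infeasible midpoints [Lubin et al., 2017]. Duguet et al. [2026] compute related clique bounds for piecewise linear functions. To our knowledge, the dependence on $\epsilon$ has not been determined for $N$ disks or ellipses.

The first contribution of this article is the bound $N!\,\Theta(\epsilon^{-1/2})^{N-1}$ for congruent disks. Up to a factor $2^{O(N)}$, this is the square root of the arrangement bound. The second contribution is the exponent $m$ in the growth rate $\epsilon^{-m/2}$ when the shapes are variables. In the last three rows below, $N$ is fixed, centers and semi-axes are bounded, and a factor $\log(1/\epsilon)$ is ignored.

| Beams | Parameters per beam | Lower bound on $m$ | Upper bound on $m$ |
|---|---|---|---|
| congruent disks | 2 | $N-1$ | $N-1$ |
| disks of variable radius | 3 | $\lfloor(3N-3)/2\rfloor$ | $\lfloor(3N-3)/2\rfloor$ |
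| ellipses of prescribed areas | 4 | $2N-3$ (equal or nearly equal areas) | $2N-1$ (almost all areas) |
| ellipses | 5 | $5N/2-O(\sqrt N)$ | $\lfloor(5N-3)/2\rfloor$ |

In each row, $m$ is asymptotically half the number of parameters. The lower bounds for disks hold for all convex pieces. Those for ellipses hold for the pieces of Definition 1, which include all sets defined by separating directions.

Besides the midpoint argument, three known ideas are used: line separators for disks [Carmi et al., 2020], the girth argument for greedy spanners [Althöfer et al., 1993], and the independence of contact constraints in a packing [Connelly et al., 2018; Dewar, 2020].

Section 2 treats congruent disks and Section 3 treats variable shapes. Section 4 gives the consequences for the beam layout problem, and Section 5 concludes.

## 2 Linearization of the Separation of Congruent Disks

Throughout, $N\ge2$. In this section, $C$ denotes an absolute constant whose value may change between occurrences.

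### 2.1 Method Description

Consider disks of diameter 1 with centers $c_1,\dots,c_N$. For a pair $e=\{i,j\}$ with $i<j$, put $v_e=c_j-c_i$. Let $u(\theta)=(\cos\theta,\sin\theta)$ and $u_k=u(2k\pi/p)$, where $p$ is a positive multiple of 4. The linearization of Camino et al. [2019] replaces the constraints $\|v_e\|\ge1$ by the set

$$T_p=\{(c_1,\dots,c_N):\ \max_k\,u_k\cdot v_e\ge1\ \text{ for all } e\}.$$

Choosing one direction $u_k$ for each pair gives a polyhedron contained in $T_p$. There are $p^{N(N-1)/2}$ such choices.

### 2.2 Approximation Error and Pieces

The following definitions also serve for Section 3. A *layout* is a tuple $x=(K_1,\dots,K_N)$ of compact convex sets, called *beams*. Let $h_i(\theta)=\max_{y\in K_i}u(\theta)\cdot y$. For $e=\{i,j\}$ with $i<j$, define

$$f_e(x,\theta)=-h_i(\theta)-h_j(\theta+\pi),\qquad g_e(x)=\max_\theta f_e(x,\theta).$$

The number $g_e(x)$ is the *gap* of the pair. For disks it equals $\|v_e\|-r_i-r_j$. A layout is *feasible* if all its gaps are nonnegative, that is, if the beams have disjoint interiors.

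The *midpoint* of two layouts has beams $\frac12(K_i+K_i')$, in the sense of Minkowski addition. Its function $f_e$ is the average of those of the two layouts. For disks, the midpoint averages the centers and the radii.

**Definition 1.** An *$\epsilon$-piece* is a set of layouts in which the midpoint of any two members, possibly equal, has all its gaps at least $-\epsilon$. For a family $\mathcal F$ of layouts, $\nu(\mathcal F,\epsilon)$ is the minimum number of $\epsilon$-pieces that cover the feasible layouts of $\mathcal F$.

For disks, every convex set of centers and radii on which all gaps are at least $-\epsilon$ is an $\epsilon$-piece. For arbitrary beams, every *assignment* $\sigma$ of an angle $\sigma_e$ to each pair defines the $\epsilon$-piece

$$\{x:\ f_e(x,\sigma_e)\ge-\epsilon\ \text{ for all } e\}.\tag{1}$$

Our lower bounds hold for all pieces, and our upper bounds use only pieces of the form (1). For disks, these are polyhedra.

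### 2.3 Reduction to a Linear Number of Pairs

We say that a unit vector $u$ *separates* $e$ if $u\cdot v_e\ge1$. The first step handles almost all pairs with the four axis directions.

**Lemma 2.** There is a list of at most $C^NN!$ objects $(H,\tau)$ with the following properties. Each $H$ is a set of at most $CN$ pairs, and $\tau$ gives an axis direction to every pair outside $H$. For each feasible layout, there is an object in the list such that $\tau_e$ separates $e$ for all $e\notin H$.

*Proof.* Let $n_0$ be a large absolute constant, and let $V$ be a set of $n>n_0$ disks of a feasible layout. We first find a separator, as in Carmi et al. [2020].

On each axis, take the interval between the $\lceil n/8\rceil$-th smallest and the $\lceil n/8\rceil$-th largest coordinate of a center. The product of the two intervals contains at least $n/2$ centers. By comparing areas, the length $\lambda$ of the longer interval satisfies $(\lambda+1)^2\ge\pi n/8$, so $\lfloor\lambda\rfloor\ge\sqrt n/2$. One of $\lfloor\lambda\rfloor$ disjoint open unit subintervals therefore contains the coordinates of at most $2\sqrt n$ centers. This gives a partition $V=V^-\cup Z\cup V^+$ with

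$$|V^-|\ge n/8,\qquad |V^+|\ge n/8,\qquad |Z|\le2\sqrt n,\tag{2}$$

in which every center of $V^+$ exceeds every center of $V^-$ by at least 1 along the chosen axis.

Define a *decomposition* of an index set $V$ recursively. If $|V|\le n_0$, it is a single leaf. Otherwise it consists of an axis, a partition satisfying (2), and decompositions of $V^-\cup Z$ and of $V^+\cup Z$. The sizes $n_1,n_2$ of these two sets lie in $[n/8,7n/8]$, and $n\le n_1+n_2\le n+2\sqrt n$.

Put $\psi(n)=20(n-n^{3/4})$. Since $t^{3/4}+(1-t)^{3/4}\ge1.1$ on $[1/8,7/8]$, we have, for $n>n_0$,

$$\psi(n_1)+\psi(n_2)\le20n+40\sqrt n-22n^{3/4}\le\psi(n)-n^{3/4}.$$

Also $\psi(n)\ge1$ for $n\ge2$. By induction, a decomposition has at most $\psi(n)$ leaves.

The number $\Phi(n)$ of decompositions is at most $n!\,e^{\psi(n)}$. Indeed, summing over the sizes $s^-,z,s^+$ of the parts, induction gives

$$\Phi(n)\le2\sum\frac{n!\,(s^-+z)!\,(s^++z)!}{s^-!\,z!\,s^+!}\,e^{\psi(n)-n^{3/4}}\le n!\,e^{\psi(n)}\cdot2n^{2+4\sqrt n}e^{-n^{3/4}},$$

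and the last factor is at most 1 for $n>n_0$.

Given a decomposition of $\{1,\dots,N\}$, let $H$ consist of the pairs contained in a leaf. Then $|H|\le20n_0^2N$. Every other pair is split between $V^-$ and $V^+$ at some node, and the first such node defines $\tau_e$. By the separator argument, each feasible layout has a decomposition for which all these directions separate their pairs. □

### 2.4 Selection of the Remaining Directions

A pair with gap about $w^2$ needs its direction only to precision about $w$. The next lemma makes this precise.

**Lemma 3.** Let $w=2^t/p\le2$, with $t\ge0$ an integer, and let $z\in\mathbb R^2$. Consider the vectors $v$ such that $\|v-z\|\le w$, $\max_k u_k\cdot v\ge1$ and, if $t\ge1$, $\|v\|\ge1+w^2/4$. There is a list of at most $C$ of the directions $u_k$ such that each of these vectors satisfies $u\cdot v\ge1$ for some $u$ in the list.

*Proof.* Let $u^*(v)$ be a direction $u_k$ nearest to $v/\|v\|$. It is within $\pi/p$ of $v/\|v\|$, and $u^*(v)\cdot v\ge1$. The map $v\mapsto v/\|v\|$ is 1-Lipschitz on $\{\|v\|\ge1\}$. Hence the set $U$ of all $u^*(v)$ has diameter at most $2w+2\pi/p\le9w$.

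Take as the list a maximal subset of $U$ with mutual distances at least $w/4$. It has at most $C$ elements. Distinct directions are at least $4/p$ apart, so for $t\le4$ the list is all of $U$. For $t\ge5$, some $u$ in the list is within $w/4+\pi/p\le w/2$ of $v/\|v\|$. Then $u\cdot v\ge(1+w^2/4)(1-w^2/8)\ge1$. □

**Proposition 4.** Let $H$ be a set of pairs. There are at most $C^{N+|H|}p^{N-1}$ ways of giving a direction $u_k$ to each pair of $H$ such that, for every layout in $T_p$, one of them separates all pairs of $H$.

*Proof.* We attach a code to each layout in $T_p$ and count the codes.

*The graph.* A pair with $\|v_e\|\ge\sqrt2$ is separated by an axis direction. Let $G$ be the graph formed by the other pairs of $H$. Its straight-line drawing is planar. Indeed, no edge contains a third center, and a convex quadrilateral with sides at least 1 has an angle at least $\pi/2$, hence a diagonal at least $\sqrt2$.

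Let $F$ be a minimum spanning forest of $G$ for the lengths $\|v_e\|$. For each pair of $H$, record one of the four axis directions, or that it lies in $F$, or that it lies in $G\setminus F$. There are at most $6^{|H|}$ possible records.

*The weights.* For $e\in F$, let $w_e$ be the smallest number $2^t/p$, with $t\ge0$ an integer, such that $w_e^2\ge\|v_e\|-1$. For $e\in G\setminus F$, let $w_e$ be the largest weight on the path of $F$ joining its ends. All weights are at most 2.

An edge of $G\setminus F$ is at least as long as every edge of its path in $F$. Thus every $e\in G$ satisfies $w_e=1/p$ or $\|v_e\|\ge1+w_e^2/4$.

Let $z_e$ be a point of $w_e\mathbb Z^2$ nearest to $v_e$. The code consists of the record, the weights on $F$, and all the points $z_e$. By Lemma 3, each code gives at most $C^{|H|}$ choices of directions, one of which works for any given layout with that code.

*Counting the points $z_e$.* Fix the record and the weights. For $e\in F$, the point $z_e$ lies within $3w_e$ of the unit circle, which leaves at most $C/w_e$ possibilities.

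Order the edges of $G$ by increasing weight. Break ties by placing edges of $F$ first, and then lexicographically. Each $e\in G\setminus F$ comes after all edges of its path in $F$. Let $\ell_e\ge2$ be the smallest number of edges in a path of earlier edges joining the ends of $e$.

The vector $v_e$ is a signed sum of the vectors along such a path. So $z_e$ lies within $(\ell_e+1)w_e$ of the corresponding signed sum of earlier points $z_{e'}$. Once the earlier points are known, there are at most $(2\ell_e+3)^2\le16\ell_e^2$ possibilities for $z_e$.

It remains to bound $\prod\ell_e$. For $L\ge2$, let $n_L$ be the number of edges of $G\setminus F$ with $\ell_e\ge L$, and let $G_L$ consist of these edges together with $F$. The last edge of a cycle cannot belong to $F$, since its ends would then be joined by earlier edges of $F$. Hence every cycle of $G_L$ has at least $L+1$ edges.

The plane graph $G_L$ has $n_L$ bounded faces and at most $3N$ edges, so $(L+1)n_L\le6N$. Therefore

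$$\sum_{e\in G\setminus F}\ln\ell_e=\sum_{L\ge2}n_L\ln\frac{L}{L-1}\le\sum_{L\ge2}\frac{6N}{(L+1)(L-1)}=\frac{9N}2 .$$

For a fixed record and fixed weights, there are thus at most $C^N\prod_{e\in F}(1/w_e)$ codes. Finally, $|F|\le N-1$, and summing $1/w_e$ over its possible values gives at most $2p$ for each edge of $F$. □

### 2.5 Minimality of the Number of Pieces

Let $\mathcal C_N$ be the family of all layouts of $N$ disks of diameter 1.

**Theorem 5.** There is an absolute constant $C$ such that the following hold for all $N\ge2$.

1. If $p$ is a multiple of 4, then $T_p$ is the union of at most $N!\,(Cp)^{N-1}$ of its $p^{N(N-1)/2}$ polyhedra.
2. If $0<\epsilon\le1/4$, then
$$N!\left(\frac1{60\sqrt\epsilon}\right)^{N-1}\le\nu(\mathcal C_N,\epsilon)\le N!\left(\frac C{\sqrt\epsilon}\right)^{N-1}.$$

*Proof.* Point 1 follows by applying Proposition 4 to each set $H$ of Lemma 2, since the axis directions are among the $u_k$.

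For the upper bound in point 2, let $p=O(\epsilon^{-1/2})$ be the least multiple of 4 with $\cos(\pi/p)\ge1-\epsilon$. Dividing the centers of a feasible layout by $\cos(\pi/p)$ gives a point of $T_p$. The assignments of point 1 therefore define pieces (1) that cover all feasible layouts.

For the lower bound, we construct feasible layouts no two of which lie in a common piece. Put

$$\beta=1/20,\qquad\lambda=\cos\beta,\qquad\delta=3\sqrt\epsilon,\qquad q=\lfloor\beta/\delta\rfloor+1\ge\frac1{60\sqrt\epsilon}.$$

Build a chain $y_1,\dots,y_N$ from $y_1=(\lambda,0)$ by unit steps $(\cos\alpha,\pm\sin\alpha)$, steering it toward the points $(\lambda k,0)$ as follows. Let $d_k=y_k-(\lambda k,0)$, and choose freely $s\in\{0,\dots,q-1\}$.

- If the first coordinate of $d_k$ is nonpositive, take $\alpha=s\delta$. Otherwise take $\alpha=\beta+s\delta$.
- If the second coordinate of $d_k$ is nonpositive, take the sign $+$. Otherwise take the sign $-$.

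No coordinate of $d_k$ is incremented in the direction of its current sign. By induction, the two coordinates are bounded in absolute value by $1-\cos2\beta$ and $2\beta$. Hence $\|d_k\|\le0.11$. Consecutive points are at distance 1, and other pairs are at distance at least $2\cos2\beta>1$.

Each of the $q^{N-1}$ chains and each permutation $\rho$ give a feasible layout $c_i=y_{\rho(i)}$. Consider two of these layouts.

Suppose their permutations are equal. At the first step where the chains differ, the two unit steps make an angle between $\delta$ and $\beta$. In the midpoint, the corresponding centers are at distance at most $\cos(\delta/2)<1-\delta^2/9=1-\epsilon$.

Suppose their permutations $\rho,\rho'$ differ. The $N$ numbers $(\rho(i)+\rho'(i))/2$ lie in $[1,N]\cap\frac12\mathbb Z$. If they were pairwise at least 1 apart, they would be $1,\dots,N$ in some order. This is impossible because, by strict convexity, their sum of squares is less than $\sum_kk^2$. So two of them differ by at most $1/2$. In the midpoint, the corresponding centers are at distance at most $0.5+0.22<1-\epsilon$.

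In both cases the midpoint has a gap below $-\epsilon$. Hence $\nu(\mathcal C_N,\epsilon)\ge N!\,q^{N-1}$. □

## 3 Extensions to Beams of Variable Shape

Write an elliptic beam as $K_i=\{c_i+A_iy:\|y\|\le1\}$, with $A_i$ symmetric and positive definite. Then

$$h_i(\theta)=c_i\cdot u(\theta)+\|A_iu(\theta)\|.$$

Let $X$ be the $5N$-dimensional manifold of such layouts. Let $X^\circ$ be the submanifold of disks, and $X^a$ the submanifold on which each $K_i$ has a prescribed area $a_i$. Their dimensions are $3N$ and $4N$.

Fix $0<r^-<1/2<r^+$ and $\Lambda\ge2N$. Restricting the semi-axes to $[r^-,r^+]$ and the centers to $[-\Lambda,\Lambda]^2$ defines the families

$$\mathcal R_N\subset X^\circ,\qquad\mathcal A_N(a)\subset X^a,\qquad\mathcal E_N\subset X.$$

In this section $\epsilon\to0$, and implied constants may depend on $N,r^\pm,\Lambda$ and $a$.

### 3.1 Contacts and Their Normals

A *contact* of a feasible layout is a pair with gap 0.

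**Lemma 6.** Let $e$ be a contact of $x_0\in X$. For $x$ near $x_0$, the function $f_e(x,\cdot)$ has a unique maximizer $\theta_e(x)$, and $g_e$ and $\theta_e$ are smooth. There are constants $\gamma,\Gamma>0$ such that, for these $x$ and all $\theta$,

$$\gamma\,|\theta-\theta_e(x)|^2\le g_e(x)-f_e(x,\theta)\le\Gamma\,|\theta-\theta_e(x)|^2,\tag{3}$$

where distances between angles are taken on the circle. Moreover, if a dot denotes a variation of $x$ and a prime denotes $\partial/\partial\theta$, then

$$dg_e=\dot f_e(\theta_e),\qquad d\theta_e=-\dot f_e'(\theta_e)/f_e''(\theta_e).\tag{4}$$

*Proof.* Two touching ellipses have a unique separating line, so the maximizer is unique at $x_0$. The quantity $h_i+h_i''$ is a radius of curvature, so $f_e+f_e''<0$. At the maximizer $f_e=0$, and therefore $f_e''<0$. The claims follow from the implicit function theorem, Taylor's formula and the compactness of the circle. □

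The next lemma is the argument of Connelly et al. [2018] for disks, extended by Dewar [2020] to homothetic bodies. We include it for ellipses of different shapes. It uses Cauchy's lemma: if the edges of a simple plane graph with at least one edge are given signs, then some non-isolated vertex has at most two sign changes around it [Connelly et al., 2018, Lemma 2.7].

**Lemma 7.** At every feasible layout of $X$ or $X^\circ$, the differentials $dg_e$ of the contacts are linearly independent on that manifold. For almost every $a$, the same holds for $X^a$.

*Proof.* Suppose $\sum_e\omega_e\,dg_e=0$ with $\omega\ne0$. Let $n_{ij}$ be the outer unit normal of $K_i$ at its contact with $K_j$. Translating $K_i$, and dilating it about its center, gives

$$\sum_j\omega_{ij}n_{ij}=0,\qquad\sum_j\omega_{ij}\|A_in_{ij}\|=0.$$

So the numbers $\omega_{ij}\|A_in_{ij}\|$ form an affine dependence among the points $n_{ij}/\|A_in_{ij}\|$. These points are distinct and lie on the ellipse $\{y:\|A_iy\|=1\}$.

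If some of these numbers are nonzero, their signs change at least four times around that ellipse. Otherwise an affine function would have the same signs at the corresponding points, contradicting the dependence.

Draw each contact with $\omega_e\ne0$ as two segments joining the centers to the contact point. This is a plane graph, and the order of the edges at $c_i$ is the order of the normals. Cauchy's lemma gives a contradiction.

It follows that the feasible layouts of $X$ with a given set of contacts form a submanifold, whose tangent space is $\bigcap_e\ker dg_e$. By Sard's theorem, almost every $a$ is a regular value of the area map on each of these finitely many submanifolds. For such $a$, the forms $dg_e$ and the differentials of the areas are jointly independent. So the $dg_e$ are independent on $X^a$. □

### 3.2 Upper Bound

**Proposition 8.** Let $D=3N-3$ for $\mathcal R_N$ and $D=5N-3$ for $\mathcal E_N$. Let $D=4N-2$ for $\mathcal A_N(a)$, where $a$ satisfies the conclusion of Lemma 7. Put $m=\lfloor D/2\rfloor$. The feasible layouts of the family are covered by $O(\epsilon^{-m/2})$ pieces of the form (1) if $D$ is even, and by $O(\epsilon^{-m/2}\log(1/\epsilon))$ such pieces if $D$ is odd.

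*Proof.* Translating a layout preserves all the $f_e$, and dilating it multiplies them by a common factor. Normalize by $c_1=0$ and, for $\mathcal R_N$ and $\mathcal E_N$, by $\operatorname{tr}A_1=1$. This changes $\epsilon$ by at most a constant factor.

The normalized feasible layouts form a compact subset of a manifold $Y$ of dimension $D$. At a contact, $dg_e$ vanishes on global translations and dilations, so Lemma 7 remains true on $Y$.

By compactness, it suffices to treat a neighborhood $U$ of one feasible layout $x_0\in Y$, with $U$ independent of $\epsilon$. Let $E$ be the set of contacts of $x_0$. For $U$ small, each pair outside $E$ has $f_e>0$ throughout $U$ at one fixed angle.

By Lemma 7, we may take for $U$ a coordinate cube in which the $g_e$, $e\in E$, are among the coordinates. We may also assume that, on $U$ and for $e\in E$, inequality (3) holds, $\theta_e$ is Lipschitz and $g_e\le1$.

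For a feasible $x\in U$ and $e\in E$, let $w_e\le2$ be the smallest number $2^t\sqrt\epsilon$, with $t\ge0$ an integer, such that $w_e^2\ge g_e(x)$. With $\kappa=1/(2\sqrt\Gamma)$, inequality (3) gives

$$|\theta-\theta_e(x)|\le\kappa w_e\quad\Longrightarrow\quad f_e(x,\theta)\ge g_e(x)-w_e^2/4\ge-\epsilon.\tag{5}$$

If $|E|\le m$, a grid of mesh $\kappa\sqrt\epsilon$ for each angle is enough. Otherwise put $l=D-m\in\{m,m+1\}$, so that $l\le|E|$. Number the contacts so that $w_1\le w_2\le\cdots$. There are $O(1)$ possible numberings. Fix one, fix the values $w_1,\dots,w_l$, and put $w=w_l$.

The layouts concerned have $l$ of their $D$ coordinates in $[0,w^2]$. They are therefore covered by $O(w^{-m})$ subcubes of $U$ on each of which every $\theta_e$ varies by at most $\kappa w$. On one subcube, (5) shows that a single angle suffices for each contact $e\ge l$, and that $O(w/w_e)$ angles suffice for each contact $e<l$. For either value of $l$, the number of assignments is

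$$O\Big(w^{-m}\prod_{e\le l}\frac w{w_e}\Big)=O\Big(\prod_{e\le m}\frac1{w_e}\Big).$$

Summing over $w_1,\dots,w_m$ gives $O(\epsilon^{-m/2})$. If $l=m+1$, there are in addition $O(\log(1/\epsilon))$ values of $w_l$. □

### 3.3 Lower Bound

Call a feasible layout *free* in a manifold if the forms $dg_e$ and $d\theta_e$ of all its contacts are jointly independent on that manifold.

**Lemma 9.** Let $\mathcal F$ be one of the three families. Suppose that $x_0\in\mathcal F$ is free in the corresponding manifold, has $k$ contacts, and satisfies the bounds on centers and semi-axes strictly. Then $\nu(\mathcal F,\epsilon)=\Omega(\epsilon^{-k/2})$.

*Proof.* The map $(g_e,\theta_e)_e$ is a submersion at $x_0$. So every vector of $k$ angles near $(\theta_e(x_0))_e$ is realized by a feasible layout of $\mathcal F$ near $x_0$ with the same contacts. Choose these vectors on a grid of mesh $\delta=3\sqrt{\epsilon/\gamma}$, where $\gamma$ is valid in (3) for all the contacts. This gives $\Omega(\epsilon^{-k/2})$ layouts.

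Any two of them have a contact $e$ whose two angles differ by at least $\delta$. Every $\theta$ is at distance at least $\delta/2$ from one of these angles. By (3), the midpoint has $f_e\le-\gamma\delta^2/8<-\epsilon$ for all $\theta$. So the two layouts do not lie in a common piece. □

**Proposition 10.** There are feasible layouts of $N$ disks of diameter 1, with centers in $(-2N,2N)^2$, that are:

1. free in $X^\circ$, with $\lfloor(3N-3)/2\rfloor$ contacts;
2. free in $X^a$ for $a=(\pi/4,\dots,\pi/4)$, with $2N-3$ contacts;
3. free in $X$, with at least $5N/2-C\sqrt N$ contacts, where $C$ is an absolute constant.

*Proof.* At a disk, the variation of $h_i$ is the trigonometric polynomial

$$q_i(\theta)=\dot c_i\cdot u(\theta)+u(\theta)^{T}\dot A_i\,u(\theta).$$

It ranges over the polynomials of degree at most 1 in $X^\circ$, and of degree at most 2 in $X$. In $X^a$ it ranges over those of degree at most 2 with mean zero, since preserving the area means $\operatorname{tr}\dot A_i=0$.

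Let $\alpha$ be the direction from $c_i$ to $c_j$ at a contact. By (4), the two forms of this contact are, up to nonzero factors,

$$q_i(\alpha)+q_j(\alpha+\pi),\qquad q_i'(\alpha)+q_j'(\alpha+\pi).\tag{6}$$

We order the disks in blocks, and attach each contact to the later of the blocks that it involves. The system (6) is then block triangular. It suffices to show that the forms attached to each block are independent when all earlier $q_j$ are set to zero.

A contact with an earlier block then asks $q_i$ to have a double zero. A nonzero trigonometric polynomial of degree $n$ has at most $2n$ zeros, counted with multiplicity. So those of degree at most 1 with a double zero at $\alpha$ are the multiples of $1-\cos(\theta-\alpha)$. Those of degree at most 2 with double zeros at $\alpha\ne\alpha'$ are the multiples of

$$q_{\alpha,\alpha'}(\theta)=(1-\cos(\theta-\alpha))(1-\cos(\theta-\alpha')).$$

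A block made of one disk with one contact causes no difficulty, since translations alone make its two forms independent.

*Point 1.* Start with a disk centered at $(0,0)$. For $k=1,\dots,n=\lfloor(N-1)/2\rfloor$, add a block with centers $(k,0)$ and $(k-\frac12,(-1)^k\frac{\sqrt3}2)$. These two disks form an equilateral triangle with the disk at $(k-1,0)$ and touch no other earlier disk.

The block has six forms in six variables. If they all vanish, the two polynomials are $s(1-\cos(\theta-\alpha))$ and $t(1-\cos(\theta-\alpha'))$, where $\alpha$ and $\alpha'$ point toward the earlier disk. The mutual contact has directions $\alpha\pm\pi/3$ and $\alpha'\mp\pi/3$. So (6) gives $s+t=0$ and $s-t=0$, and the forms are independent.

If $N$ is even, add a last disk at $(n+1,0)$, which has one contact. The total number of contacts is $\lfloor(3N-3)/2\rfloor$.

*Point 2.* Take the centers $(k/2,(-1)^k\sqrt3/4)$ for $k=1,\dots,N$, with one disk per block. Each disk $k\ge3$ touches exactly two earlier disks, which gives four forms in four variables. If they vanish, $q_k$ is a multiple of some $q_{\alpha,\alpha'}$. The latter has positive mean, so $q_k=0$. There are $2N-3$ contacts.

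*Point 3.* Consider the elongated triangular packing. Its blocks are the vertical pairs with centers

$$b=\big(k+r/2,\ r(1+\sqrt3/2)\big)\quad\text{and}\quad b+(0,1),\qquad k,r\in\mathbb Z.$$

Every disk has five contacts. Order the blocks by abscissa; blocks with equal abscissa do not touch. The lower disk of a block touches earlier disks in the directions $\pi$ and $4\pi/3$. The upper disk does so in the opposite angles $-\pi$ and $-4\pi/3$.

With the mutual contact, a block has ten forms in ten variables. If they all vanish, the two polynomials are $s\,q(\theta)$ and $t\,q(-\theta)$, where $q=q_{\pi,4\pi/3}$. The mutual contact then gives

$$(s+t)\,q(\pi/2)=0,\qquad(s-t)\,q'(\pi/2)=0.$$

Since $q(\pi/2)=1+\sqrt3/2$ and $q'(\pi/2)=-(3+\sqrt3)/2$, we get $s=t=0$.

Thus every finite union of blocks is free. So is every subset of such a union, because the forms of a contact involve only its two disks. Keep the $N$ disks nearest to the origin. All but $O(\sqrt N)$ of them retain their five neighbors. □

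### 3.4 Minimality for Variable Shapes

**Theorem 11.** Fix $N\ge2$, $0<r^-<1/2<r^+$ and $\Lambda\ge2N$. As $\epsilon\to0$, the following hold.

1. With $m=\lfloor(3N-3)/2\rfloor$, the number $\nu(\mathcal R_N,\epsilon)$ is $\Omega(\epsilon^{-m/2})$ and $O(\epsilon^{-m/2}\log(1/\epsilon))$. For odd $N$ it is $\Theta(\epsilon^{-m/2})$.
2. For every $a$ in a neighborhood of $(\pi/4,\dots,\pi/4)$, we have $\nu(\mathcal A_N(a),\epsilon)=\Omega(\epsilon^{-(2N-3)/2})$. For almost every $a$, we have $\nu(\mathcal A_N(a),\epsilon)=O(\epsilon^{-(2N-1)/2})$.
3. The number $\nu(\mathcal E_N,\epsilon)$ is $\Omega(\epsilon^{-(5N/2-C\sqrt N)/2})$, with $C$ an absolute constant, and $O(\epsilon^{-\lfloor(5N-3)/2\rfloor/2}\log(1/\epsilon))$.

*Proof.* The upper bounds are Proposition 8. The lower bounds follow from Lemma 9 and Proposition 10, except for unequal areas in point 2.

For that case, consider the layout of point 2 of Proposition 10. There, the map formed by the areas, the $g_e$ and the $\theta_e$ is a submersion on $X$. Hence every nearby area vector $a$ is realized by a nearby layout that has the same contacts and is free in $X^a$. Lemma 9 applies to this layout. □

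## 4 Application to the Beam Layout Problem

In the beam layout problem, the beams served by one reflector must remain disjoint after enlargement by a fixed factor. The results above apply to this group of constraints, with $N$ beams on the reflector.

For circular beams, the pairwise model uses $pN(N-1)/2$ binary variables. The logarithmic encoding of Vielma and Nemhauser [2011] reduces this to $\lceil\log_2p\rceil N(N-1)/2$. The next result gives the true minimum.

A *mixed-integer convex formulation* here is a convex set in the centers and any number of auxiliary variables, some of which are required to be integer. The integer variables may be unbounded.

**Corollary 12.** Let $0<\epsilon\le1/4$ and $\Lambda\ge2N$. Consider formulations that admit every feasible layout of $\mathcal C_N$ with centers in $[-\Lambda,\Lambda]^2$, and admit only layouts whose gaps are all at least $-\epsilon$. The minimum number of integer variables in such a formulation is

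$$\log_2N!+\frac{N-1}2\log_2\frac1\epsilon+O(N),$$

where the implied constant is absolute. A linear formulation with binary variables attains this estimate.

*Proof.* The layouts built in the proof of Theorem 5 lie in the box. If two of them were represented by integer vectors with the same parities, their midpoint would be admitted, which is impossible. This is the argument of Lubin et al. [2017], and it gives at least $\log_2(N!\,q^{N-1})$ integer variables.

Conversely, intersect the $M$ pieces of the upper bound with the box. Give these polytopes $P_s$ distinct labels $b_s\in\{0,1\}^{\lceil\log_2M\rceil}$. Take the convex hull of the sets $P_s\times\{b_s\}$, and require the label coordinates to be binary. Since the labels are vertices of the cube, the projection on the centers is exactly $\bigcup_sP_s$. □

For elliptic beams, the pieces (1) are convex in the variables $(c_i,A_i)$. Proposition 8 thus treats the separation constraints with the semi-axes and orientations as continuous variables. If areas are prescribed, the area equations are kept and are not linearized.

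Theorem 11 gives the price of this freedom. For equal areas, which is the case considered by Duguet et al. [2022], every disjunction over separating directions that covers all feasible layouts needs $\Omega(\epsilon^{-(2N-3)/2})$ terms. Congruent disks need $\Theta(\epsilon^{-(N-1)/2})$ terms, so the exponent nearly doubles. This holds however the directions are chosen, and however small the permitted range of eccentricities is.

The lower bounds also apply to arbitrary convex sets, with gaps at least $-\epsilon$, in the variables $(c_i,Q_i)$ with $Q_i=A_i^2$. Indeed, $\sqrt{u^TQu}$ is concave in $Q$. So the ellipse with averaged parameters contains the Minkowski midpoint, and such sets are $\epsilon$-pieces.

## 5 Conclusion

The euclidean norm linearization is optimal for one constraint, but only $N!\,(Cp)^{N-1}$ of the polyhedra that it produces for $N$ congruent disks are needed. No convex decomposition with the same error improves on this by more than a factor $2^{O(N)}$. With variable shapes, and under the restrictions of Theorem 11, each parameter of a beam adds asymptotically $1/2$ to the exponent of $p$.

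Three questions remain open. For exactly equal areas, we have only placed the exponent between $2N-3$ and $\lfloor(5N-3)/2\rfloor$. The lower bounds for ellipses have not been proved for arbitrary convex sets in the variables $(c_i,A_i)$. Finally, the formulation of Corollary 12 has exponential size, and we make no claim about solution times.
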